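# Optimal Inapproximability of Unsigned Maximum Inner Product Search with Fast Polynomial-Size Indexes, Assuming a Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

***Abstract*—For any $n$ vectors in $\mathbb R^d$, John's theorem gives an index of size $\mathrm{poly}(d)$ that approximates the largest absolute inner product with a query within a factor $\sqrt d$. We show that the exponent $1/2$ is optimal, assuming that very fast exact subset queries in logarithmic dimension need exponential space. Under this hypothesis, every polynomial-size index with factor $d^{1/2-\varepsilon}$ needs query time polynomial in $n$, even for binary data and $\pm1$ queries. The reduction is unconditional. Its main tool is a signed subspace test for polynomials, in which the leading false acceptances cancel. For sparse nonnegative vectors we rule out the factor $d^{1/3-\varepsilon}$ with polynomial size and $\mathrm{poly}(d,\log n)$ query time, under a second form of the curse of dimensionality. We also prove that a natural class of nonnegative reductions cannot exceed the exponent $1/3$.**

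***Index Terms*—Maximum Inner Product Search, Sparse Vectors, Hardness of Approximation**

## I. Introduction

Retrieval with vector embeddings rests on maximum inner product search (MIPS). Exact search is expensive in high dimension, so systems settle for a point whose score is at least $c$ times the best one. Zhao et al. [28] ask for an efficient method for this problem on sparse vectors that makes no assumption on the data. Their SOSIA index converts vectors into sets and applies MinHash. Its guarantee requires the best score to be a fixed fraction of the $\ell_1$ norms, and its worst-case query time is $O(n\log n)$.

How much accuracy must be given up if no such assumption is made? For Euclidean nearest neighbors the answer is very little: every constant factor above one is achievable with polynomial space and $\mathrm{poly}(d,\log n)$ query time [17], [21]. For inner products, the best ratio known with these resources is roughly $c=d^{-1/2}$. It comes from John's theorem of 1948 [18]. Known hardness results exclude only $c=d^{-o(1)}$, or an unspecified small exponent that depends on the allowed preprocessing [2], [13].

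We close this gap for the unsigned objective, under a hypothesis on exact search that is stated in Section III. The contributions are as follows.

- We show that a fast polynomial-size index with $c=d^{-1/2+\varepsilon}$ would answer exact subset queries on $N$ sets over $M=\kappa\log N$ elements in time $N^\sigma$ and space $2^{\sigma M}$. This holds for every $\sigma>0$ and all large $\kappa$ (Theorem 1). The hypothesis says that no such structure exists.
- We introduce a signed subspace test. It distinguishes the zero polynomial from all others of bounded degree, with far smaller error than the ordinary subspace test.
- For sparse binary data and queries, we obtain conditional hardness at $c=d^{-1/3+\varepsilon}$ for $\mathrm{poly}(d,\log n)$ query time (Theorem 2). As a function of the data sparsity, this matches the guarantee of the simplest inverted index. We also show that $1/3$ is the limit of deterministic nonnegative encodings of this type (Proposition 2).

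The lower bounds are conditional. They concern very fast queries and do not exclude query times such as $n^{0.9}$. The optimal exponent $1/2$ uses queries with both signs.

Section II discusses earlier work, and Section III gives the definitions and hypotheses. Section IV describes the reduction, and Section V analyzes it. Section VI treats nonnegative vectors, and Section VII concludes.

## II. Related Work

### A. Indexes for Inner Product Search

Dense MIPS is often reduced to nearest neighbor search [25], and sparse MIPS is usually handled by inverted lists [9], [10]. Set-similarity hashing gives query times $n^\rho$, where $\rho$ depends on normalized similarities [3], [14]. Linear sketches give ratio $n^{-1/k}$ in time $\tilde O(dn^{1-2/k})$ [4]. Polynomials of degree $2k$ improve John's factor by about $\sqrt k$ at size $d^{O(k)}$ [8]. None of these gives $c=d^{-1/2+\varepsilon}$ with polynomial size and subpolynomial query time.

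### B. Lower Bounds

The closest work is on distributed PCPs [2], [13], [24]. Under the Strong Exponential Time Hypothesis (SETH) or the Orthogonal Vectors Conjecture, Chen [13] shows that offline Boolean MIPS has a truly subquadratic approximation exactly when the factor is $(d/\log n)^{\Omega(1)}$. These reductions do not give hardness for any fixed exponent against all polynomial preprocessing bounds. We do not use SETH; a refutation of ETH has recently been announced, as reported in [20]. Unconditional bounds for approximating ellipsoids are known in the streaming model [27], where the obstacle is small memory.

Several of our ingredients are borrowed.

- Putting every possible proof into the dataset is the method of [2].
- The certificate $\sum_a f_ag_a$ is that of Aaronson and Wigderson [1].
- The reduction to small sets adapts the sampling and pivot arguments of [5], [7], [12].
- The packing lemma is due to Cascudo et al. [11].
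- Passing a curve through the queried positions is a standard PCP device [6].

Our structure lemma is in the spirit of results on biased polynomials [19]. To our knowledge, the signed test and its use for inapproximability are new.

## III. Preliminaries

Logarithms are to base two. Table I lists the main symbols.

TABLE I: Notation.

| Symbol | Meaning |
|---|---|
| $\mathcal D,\ n,\ d$ | MIPS dataset, its size and its dimension |
| $c$ | Approximation ratio |
| $\mathcal S,\ N,\ M$ | Set family, its size and its universe size |
| $t$ | Set size after sparsification |
| $\mathbb F,\ F$ | A finite field and its size |
| $s$ | Number of ones in a data vector |

### A. Problem Definition

We work on a RAM whose words can address its memory. Preprocessing is randomized and may take unlimited time. Each fixed query must be answered correctly with probability at least $2/3$.

**Definition 1** (Unsigned $c$-AMIPS). *Given $\mathcal D\subset\mathbb R^d$ and a query $q$, return $x\in\mathcal D$ with $|q^\top x|\ge c\max_{x'\in\mathcal D}|q^\top x'|$. A $(K,\delta)$-index solves this problem, for all $n$ and $d$, on datasets of at most $n$ points with space $O((nd)^K)$ and query time $O((d\log n)^Kn^\delta)$.*

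The absolute value changes nothing for nonnegative vectors, or when $\mathcal D=-\mathcal D$.

**Proposition 1** (John [18]). *Every dataset contains at most $d(d+1)/2$ points among which every query has an answer with ratio $d^{-1/2}$.*

*Proof.* Restrict to the span of $\mathcal D$. John's theorem gives a linear change of coordinates after which all points have norm at most one. It also gives at most $d(d+1)/2$ data points $x_i$ and weights $\omega_i\ge0$ with $\sum\omega_ix_ix_i^\top=I$ and $\sum\omega_i\le d$. Hence $\max_i(q^\top x_i)^2\ge\|q\|^2/d$, while no data point has $(q^\top x)^2>\|q\|^2$. □

### B. Subset Queries and the Curse of Dimensionality

**Definition 2** (Subset query). *Preprocess a family $\mathcal S$ of $N$ subsets of $[M]$. Given $T\subseteq[M]$, decide whether some $S\in\mathcal S$ satisfies $S\subseteq T$.*

This problem is equivalent to online orthogonal vectors and, up to doubling $M$, to partial match [5], [15].

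**Hypothesis 1.** *There is $\sigma\in(0,1)$ such that, for infinitely many integers $\kappa$, subset queries with $M=\kappa\lceil\log N\rceil$ cannot be answered in space $O(2^{\sigma M})$ and time $O(N^\sigma)$.*

**Hypothesis 2.** *For some $M=M(N)$ with $\log^2N\le M\le N^{o(1)}$, subset queries cannot be answered in space $O(\exp(M^{0.9}))$ and time $O(N^{0.99})$.*

Hypothesis 2 is a weak form of the usual conjecture that truly sublinear time needs space $\exp(M^{1-o(1)})$; see [5]. Hypothesis 1 is our own formulation. It asks for fully exponential space, but only against much faster queries.

Exponential space bounds are known unconditionally for decision trees and for structures with constantly many probes [23]. The stronger claim that time $o(N)$ needs exponential space is false [12], [15]. The structure of [15] takes time $N^{1-\eta}M$ and space $N^{1-\eta}M2^{O(\eta M\log(1/\eta))}$ for $\eta<1/2$. This contradicts neither hypothesis.

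## IV. The Reduction

The reduction has three steps. We first make all sets small (Section IV-A). We then express $S\subseteq T$ as a polynomial identity with a short certificate (Section IV-B). Finally, we test this identity by an inner product (Sections IV-C and IV-D). The lemmas are proved in Section V.

### A. Making the Sets Small

**Lemma 1.** *Let $2\le\lambda\le M$ and $t=\lceil\lambda^2\ln(20N)\rceil$. From $\mathcal S$ one can build at most $2(2e\lambda)^{M/\lambda}$ families, each with at most $N$ sets of size at most $t$, with the following property. Given $T$, a $\mathrm{poly}(M)$-time lookup fails with probability at most $1/20$. Otherwise it selects a family that contains a subset of $T$ if and only if $\mathcal S$ does.*

For the rest of this section, $M=\kappa\lceil\log N\rceil$, where $\kappa$ is a large constant and $N$ is large in terms of $\kappa$. We write $o_\kappa(1)$ for quantities that are independent of $N$ and tend to zero as $\kappa\to\infty$.

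For an integer $m\ge3$, put
$$j=\lceil\log^2m\rceil,\quad r=\lceil\log^3m\rceil,\quad L=2r^4,\quad R=\binom{2m-1}{m}.$$
Choose the least $m$ with $jR\ge\kappa\sqrt m$. Then $m\to\infty$ with $\kappa$, and minimality gives $jR\le8\kappa\sqrt m$. Set $\lambda=\log m$ and $B=\lceil M/(jR)\rceil$. Thus
$$t=O(\log^2m\cdot\log N),\qquad B=\Theta\!\left(\frac{\log N}{\sqrt m}\right),\qquad M\le BjR\le2M. \tag{1}$$

### B. Polynomial Certificates

Take a prime $p\in(m,2m]$ and let $Q=p^2$. The polynomials over $\mathbb F_Q$ in $m$ variables of degree less than $m$ form a space of dimension $R$. They are distinct as functions, because $Q>m$. Hence there is a set $\mathcal P\subseteq\mathbb F_Q^m$ of $R$ points on which they interpolate arbitrary values. The polynomials of degree at most $m$ form a space of dimension $2R$.

Draw a uniformly random injection
$$\iota:[M]\to[B]\times\mathcal P\times[j].$$
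In a cell $(b,P,a)$, we call $b$ the *slot* and $P$ the *point*. A set $S$ is *well placed* if, in every slot, the points of its elements are distinct and linearly independent.

**Lemma 2.** *A set of size at most $t$ is well placed with probability at least $\vartheta$, where $\vartheta=N^{-o_\kappa(1)}$ does not depend on the set.*

For a query $T$, let $f_{b,a}$ be the polynomial of degree less than $m$ that takes the following values on $\mathcal P$: it is $1$ at $P$ if $(b,P,a)\in\iota(T)$, and $0$ otherwise. For a well-placed $S$, choose linear forms $g_{b,a}$ such that
$$g_{b,a}(P)=\mathbf 1[a=a']\qquad\text{for all }(b,P,a')\in\iota(S).$$
Linear independence makes this possible. At a cell $(b,P,a')$ of $S$, the value $\sum_af_{b,a}(P)g_{b,a}(P)$ is $1$ if the corresponding element lies in $T$, and $0$ otherwise.

The next lemma merges the slots into one field.

**Lemma 3** ([11]). *Let $\mathbb F$ be the extension of $\mathbb F_Q$ of degree $13B$. There are $\mathbb F_Q$-linear maps $\phi:\mathbb F_Q^B\to\mathbb F$ and $\psi:\mathbb F\to\mathbb F_Q^B$ such that $\psi(\phi(v)\phi(v'))$ is the coordinatewise product of $v$ and $v'$.*

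We apply $\phi$ and $\psi$ to polynomials coefficient by coefficient. Put
$$f_a=\phi\big((f_{b,a})_b\big),\qquad g_a=\phi\big((g_{b,a})_b\big),\qquad \pi_{S,T}=\sum_{a=1}^jf_ag_a.$$
By bilinearity, $\psi(\pi_{S,T})_b=\sum_af_{b,a}g_{b,a}$.

A polynomial $\pi$ over $\mathbb F$ of degree at most $m$ is a *certificate for $S$* if $\psi(\pi)_b(P)=1$ for all $(b,P,a)\in\iota(S)$. This notion does not involve $T$, and
$$S\subseteq T\iff\pi_{S,T}\text{ is a certificate for }S. \tag{2}$$
There are at most $F^{2R}$ certificates, where $F=|\mathbb F|$. By (1),
$$2R\log F=26BR\log Q=O(M/\log m). \tag{3}$$

### C. The Signed Subspace Test

It remains to test whether $E=\pi-\pi_{S,T}$ is zero. Let $p_\ell(E)$ be the probability that $E$ vanishes on the span of $\ell$ independent uniform vectors of $\mathbb F^m$. A nonzero $E$ can have $p_\ell(E)=F^{-\ell}$, which is too large for our purpose. However, the dependence on $\ell$ is very rigid.

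**Lemma 4.** *Let $r\ge2$, and let $\mathbb F$ have characteristic greater than $m$ and size $F\ge4rm$. For every nonzero polynomial $E$ of degree at most $m$ in $m$ variables, there are integers $A_1,\dots,A_{r-1}$ such that for all $\ell\ge r$,*
$$\Big|p_\ell(E)-\sum_{k=1}^{r-1}A_kF^{-k\ell}\Big|\le F^{r^5-r\ell}.$$

The coefficients $A_k$ depend on $E$, but the ratios $F^{-k}$ do not. One signed combination of dimensions therefore cancels the main terms for every $E$. Write
$$h(X)=\prod_{k=1}^{r-1}(X-F^{-k})=\sum_{i=0}^{r-1}w_iX^i.$$
A *signed test* picks $i$ with probability $|w_i|/\|w\|_1$. It sets $\zeta=\operatorname{sign}(w_i)$ and $\ell=L+i$, and draws a uniform matrix $U\in\mathbb F^{m\times\ell}$. Define
$$\beta(E)=\mathbb E\big[\zeta\cdot\mathbf 1[E(U\xi)\text{ is the zero polynomial in }\xi]\big],\qquad s=F^{rL}.$$

**Lemma 5.** *We have $\beta(0)\ge1/4$, and $|\beta(E)|\le s^{-1/2}$ for every nonzero $E$ of degree at most $m$.*

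**Example 1.** *For $E=u_1$ we have $p_\ell=F^{-\ell}$. For $E=u_1u_2$ we have $p_\ell=2F^{-\ell}-F^{-2\ell}$. If $r\ge3$, then $\beta(E)=0$ in both cases.*

### D. The Vectors

Draw $s$ independent signed tests. Give each test an independent uniform $\mathbb F_2$-linear functional $\chi$ on the binary encodings of polynomials of degree at most $m$ in $\xi\in\mathbb F^\ell$.

Each test owns a block of $2F^{2jL}$ coordinates, so
$$d=2sF^{2jL}=2s^{1+2j/r}. \tag{4}$$
The coordinates used in a block are the pairs $(Y,z)$ with $Y\in\mathbb F^{j\times\ell}$ and $z\in\{0,1\}$. They fit, because $\ell\le2L$. Unused coordinates are $0$ in data vectors and $1$ in queries.

The query $q_T\in\{-1,1\}^d$ has entries
$$q_T[Y,z]=\zeta\,(-1)^{z+\chi(\rho_Y)},\qquad\text{where }\rho_Y(\xi)=\sum_{a=1}^j(Y\xi)_a\,f_a(U\xi).$$

For a well-placed $S$ and a certificate $\pi$, the data vector $x_{S,\pi}\in\{0,1\}^d$ has a single one in each block. It is at $\big(Y_S,\chi(\pi(U\xi))\big)$, where $Y_S$ is the matrix with $(Y_S\xi)_a=g_a(U\xi)$.

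The query thus lists all possible restrictions of the $j$ linear forms, which costs a factor $F^{O(jL)}$ in dimension. The error of the test is $F^{-rL/2}$. Since $r$ is much larger than $j$, the gap will be close to $\sqrt d$.

```
Algorithm 1: One trial on a family of sets of size at most t
Indexing
1  Draw the injection ι, the s signed tests and their functionals.
2  D ← { x_{S,π} : S well placed, π a certificate for S }.
3  Build the MIPS index on D, and store the label S of each vector.
Search for T
4  If D is empty, answer no. Otherwise query the index with q_T.
5  Answer yes if and only if the returned label satisfies S ⊆ T.
```

## V. Theoretical Analysis

### A. Proofs of the Lemmas

*Proof of Lemma 1.* Let $W$ consist of $\lceil M/\lambda\rceil$ independent uniform elements of $[M]$. The family $\mathcal S'=\{S\in\mathcal S:S\cap W\subseteq T\}$ depends only on $T\cap W$. A set with $|S\setminus T|>t/\lambda$ belongs to $\mathcal S'$ with probability at most $e^{-t/\lambda^2}\le1/(20N)$. So with probability at least $19/20$, no such set does.

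Start with $Z=\varnothing$. While some $S\in\mathcal S'$ has more than $t$ elements outside $Z$, add the first such set to $Z$. There are at most $M/t$ steps, so on the above event $|Z\setminus T|\le M/\lambda$.

For each value of $T\cap W$, store $Z$. For each $Z_0\subseteq Z$ of size at most $M/\lambda$, also store the family
$$\{S\setminus Z:\ S\in\mathcal S',\ S\cap Z_0=\varnothing\}.$$
Its sets have size at most $t$. There are at most $2\cdot2^{M/\lambda}(e\lambda)^{M/\lambda}$ such families.

The query reads $Z$ and selects $Z_0=Z\setminus T$, failing if this set is too large. The selection is correct because $S\subseteq T$ holds exactly when $S\in\mathcal S'$, $S\cap Z_0=\varnothing$ and $S\setminus Z\subseteq T$. □

*Proof of Lemma 2.* Let $m_0=\lfloor m^{2/3}\rfloor$, and place the elements one at a time. Call a cell *bad* if its slot already holds $m_0$ elements, or if its point lies in the span of the points already used in that slot.

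As long as no bad cell has been chosen, the fraction of bad cells is at most
$$\theta=\frac t{m_0B}+\frac{Q^{m_0}}R=O(m^{-1/6}\log^2m).$$
Here we used (1), $R\ge2^m$ and $Q^{m_0}\le2^{m/2}$. All occupied cells are bad, so each element avoids the bad cells with conditional probability at least $1-\theta$. We may take $\vartheta=e^{-2\theta t}$, and $\theta t=O(m^{-1/6}\log^4m)\log N$. □

*Proof of Lemma 3.* We include the argument to fix the constant. The $i$-th function field of the Garcia–Stichtenoth tower over $\mathbb F_{p^2}$ has at least $(p^2-1)p^{i-1}$ rational places and genus at most $p^i+p^{i-1}$. The first has genus zero [16]. The least $i$ with $(p^2-1)p^{i-1}\ge B$ therefore gives $B$ rational places and genus $\mathfrak g\le2B$.

Since $13B\ge4\mathfrak g+3$, there is a place of degree $13B$ [26, Cor. 5.2.10]. Its residue field is $\mathbb F$. Choose a divisor $G$ of degree $B+2\mathfrak g-1$ whose support avoids these $B+1$ places.

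By Riemann–Roch, evaluation of $\mathcal L(G)$ at the $B$ rational places is onto. Evaluation of $\mathcal L(2G)$ at the large place is injective, because $2\deg G<13B$. Let $\phi$ interpolate linearly in $\mathcal L(G)$ and then evaluate at the large place. Let $\psi$ recover the function in $\mathcal L(2G)$ and evaluate it at the rational places, and extend $\psi$ linearly to all of $\mathbb F$. □

*Proof of Lemma 4.* Call a subspace *null* if $E$ vanishes on it. Since $F>m$, vanishing as a function and vanishing as a polynomial are the same.

*Step 1: a few vectors determine a container.* Fix a basis for every subspace. Let $J$ be a subspace that is not null, and let $u\in J$ satisfy $E(u)=0$. Let $\mu\ge1$ be the multiplicity of $E|_J$ at $u$.

The characteristic exceeds $m$, so some partial derivative $E'$ of $E|_J$ of order $\mu-1$ has $\nabla E'(u)\ne0$. Take the first such derivative, and define the hyperplane
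$$J[u]=\{v\in J:\nabla E'(u)\cdot v=0\}.$$

Let $V\subseteq J$ be null. We claim that $V\subseteq J[u]$ for at least a $1-m/F$ fraction of the points $u\in V$. Let $\mu_0$ be the least multiplicity of $E|_J$ on $V$. Some derivative of order $\mu_0$ is a nonzero polynomial on $V$. By the Schwartz–Zippel lemma, the multiplicity equals $\mu_0$ at a $1-m/F$ fraction of the points. At such a point $E'$ has order $\mu_0-1$, so it vanishes on all of $V$. Its derivatives in the directions of $V$ then vanish too, which proves the claim.

Given $u_1,\dots,u_r$, start from $J_0=\mathbb F^m$. Set $J_i=J_{i-1}$ if $J_{i-1}$ is null, and $J_i=J_{i-1}[u_i]$ otherwise. If all steps are defined, write $J(u_1,\dots,u_r)=J_r$. This subspace is null or has codimension exactly $r$. By the claim, for every null $V$,
$$\Pr_{u_1,\dots,u_r\in V}\big[J(u_1,\dots,u_r)\text{ is defined and contains }V\big]\ge1-\frac{rm}F\ge\frac34. \tag{5}$$

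*Step 2: there are few large null subspaces.* Let $\mathcal F$ be the family of maximal null subspaces of codimension less than $r$. Apply (5) to $V=I\in\mathcal F$. A container of $I$ has codimension less than $r$, so it is null and equals $I$. Hence at least a $\frac34F^{-r(r-1)}$ fraction of all $r$-tuples in $\mathbb F^m$ produce $I$. It follows that $|\mathcal F|\le F^{r^2}$.

*Step 3: they account for almost all null spans.* Let $U\in\mathbb F^{m\times\ell}$ be uniform, and let $V$ be its column span. Let $\mathcal B_1$ be the event that $V$ is null but lies in no member of $\mathcal F$.

Draw a uniform $H\in\mathbb F^{\ell\times r}$. It has rank $r$ with probability at least $3/4$. Given $U$, the columns of $UH$ are independent and uniform in $V$. So if $U\in\mathcal B_1$, then by (5) the following holds with probability at least $1/2$: $H$ has rank $r$, and $J(UH)$ contains $V$ and has codimension $r$.

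Now fix $H$ of rank $r$ instead, and complete it to an invertible matrix $(H\,|\,H')$. The $\ell-r$ columns of $UH'$ are uniform and independent of $UH$. They all lie in a subspace of codimension $r$ determined by $UH$ with probability $F^{-r(\ell-r)}$. Comparing the two computations gives
$$\Pr[\mathcal B_1]\le2F^{r^2-r\ell}.$$

Let $\mathcal B_2$ be the event that the members of $\mathcal F$ containing $V$ intersect in codimension at least $r$. In that case at most $r$ of them already do. Therefore
$$\Pr[\mathcal B_2]\le|\mathcal F|^rF^{-r\ell}\le F^{r^3-r\ell}.$$

*Step 4: inclusion–exclusion.* Let $\mathcal I$ consist of those intersections of one or more members of $\mathcal F$ that have codimension less than $r$. Each is an intersection of at most $r$ members, so $|\mathcal I|\le F^{r^3}$. Define integers $\nu(I)$ recursively by
$$\sum_{I'\in\mathcal I,\ I'\supseteq I}\nu(I')=1\qquad(I\in\mathcal I).$$
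Induction over the codimensions $1,\dots,r-1$ gives
$$1+\sum_I|\nu(I)|\le(1+|\mathcal I|)^{r-1}\le F^{r^4}.$$

Outside $\mathcal B_1\cup\mathcal B_2$, we have
$$\mathbf 1[V\text{ is null}]=\sum_{I\in\mathcal I}\nu(I)\,\mathbf 1[V\subseteq I].$$
Indeed, both sides are zero if $V$ is not null. If $V$ is null, let $I_0\in\mathcal I$ be the intersection of the members of $\mathcal F$ that contain it. A member of $\mathcal I$ contains $V$ exactly when it contains $I_0$, so the sum is one.

On $\mathcal B_1\cup\mathcal B_2$, the two sides differ by at most $F^{r^4}$. Take expectations, and let $A_k$ be the sum of $\nu(I)$ over the subspaces of codimension $k$. The error is at most $3F^{r^4+r^3-r\ell}\le F^{r^5-r\ell}$. □

*Proof of Lemma 5.* The hypotheses of Lemma 4 hold, because $p>m$ and $N$ is large. We have
$$\beta(E)=\frac1{\|w\|_1}\sum_iw_i\,p_{L+i}(E).$$
Since $h(1)\ge1/2$ and $\|w\|_1=\prod_k(1+F^{-k})\le2$, we get $\beta(0)\ge1/4$.

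For $E\ne0$, the $k$-th main term of Lemma 4 contributes a multiple of $h(F^{-k})=0$. Each error term is at most $F^{r^5-rL}=F^{-rL/2}=s^{-1/2}$. □

### B. The Main Theorem

**Theorem 1.** *For all $\varepsilon\in(0,1/2)$, $K\ge1$ and $\sigma\in(0,1)$, the following holds for every sufficiently large integer $\kappa$. Suppose there is a $(K,\sigma/(2\kappa))$-index with ratio $d^{-1/2+\varepsilon}$ for data in $\{0,1\}^d$ and queries in $\{-1,1\}^d$. Then subset queries with $M=\kappa\lceil\log N\rceil$ can be answered in space $O(2^{\sigma M})$ and time $O(N^\sigma)$.*

*Proof.* Apply Lemma 1, and prepare $\lceil4/\vartheta\rceil$ independent trials of Algorithm 1 for each resulting family. A query runs all trials of the selected family and answers yes if one of them does. A yes answer is always correct. We prove completeness here and bound the resources in Section V-C.

Fix $T$ and the injection. By (3), the dataset of a trial has size
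$$n\le NF^{2R}=2^{o_\kappa(1)M}\le2^M. \tag{6}$$

Since $\rho_{Y_S}(\xi)=\pi_{S,T}(U\xi)$, one block contributes
$$\zeta\,(-1)^{\chi(\pi(U\xi))+\chi(\pi_{S,T}(U\xi))}$$
to $q_T^\top x_{S,\pi}$. Averaging over $\chi$ gives $\zeta$ if the two restricted polynomials are equal, and zero otherwise. Thus $q_T^\top x_{S,\pi}$ is a sum of $s$ independent signs, each with mean $\beta(\pi-\pi_{S,T})$.

By Hoeffding's inequality and (6), all these sums are within $M\sqrt s$ of their means, except with probability $2^{M+1}e^{-M^2/2}$. Assume that they are. Note that $s\ge N^{\gamma}$ for some $\gamma=\gamma(\kappa)>0$, while $M=O(\log N)$. Lemma 5 and (2) now give two cases for a well-placed set $S$.

- If $S\subseteq T$, then $x_{S,\pi_{S,T}}$ is in the dataset. Its inner product with $q_T$ is at least $s/4-M\sqrt s\ge s/5$.
- If $S\not\subseteq T$, then every certificate $\pi$ differs from $\pi_{S,T}$. Hence $|q_T^\top x_{S,\pi}|\le(M+1)\sqrt s$.

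For large $\kappa$ we have $j/r\le\varepsilon/2$. Then (4) gives $d^{-1/2+\varepsilon}\ge\frac12s^{-1/2+\varepsilon/2}$. If some well-placed set is contained in $T$, a correct answer $x$ of the index therefore satisfies
$$|q_T^\top x|\ge\tfrac1{10}s^{1/2+\varepsilon/2}>(M+1)\sqrt s.$$
So its label is a subset of $T$.

Suppose the selected family contains a subset of $T$. By Lemma 2, each trial succeeds with probability at least $\vartheta/2$. The total failure probability, including that of Lemma 1, is at most $e^{-2}+1/20<1/3$. □

**Corollary 1.** *Assume Hypothesis 1. For every $\varepsilon\in(0,1/2)$ and $K\ge1$, there is $\delta>0$ such that no $(K,\delta)$-index has ratio $d^{-1/2+\varepsilon}$, even for binary data and $\pm1$ queries.*

*Proof.* Take $\sigma$ and a sufficiently large $\kappa$ from Hypothesis 1, and put $\delta=\sigma/(2\kappa)$. □

Together with Proposition 1, this places the threshold at the exponent $1/2$.

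**Remark 1.** *The inner product in the first case above is positive. So Theorem 1 also holds for indexes that maximize $q^\top x$ without the absolute value.*

### C. Query Time and Space of the Resulting Structure

By (1) and (4),
$$\log d=O(rL\log F)=O\!\left(\frac{\log^{16}m}{\sqrt m}\right)\log N.$$
Hence $d=N^{o_\kappa(1)}$, and the number of trials per family is also $N^{o_\kappa(1)}$.

For fixed $\kappa$, the vector $q_T$ can be computed from the stored tests in time $d\,\mathrm{polylog}\,N$. By (6), $n^{\sigma/(2\kappa)}=O(N^{\sigma/2})$. The query time is therefore $O(N^{\sigma/2+o_\kappa(1)})$.

Lemma 1 produces $2^{o_\kappa(1)M}$ families. Each trial stores $O((nd)^K+(n+d)\,\mathrm{poly}(M))$ words, which is $2^{o_\kappa(1)M}$. The total space is thus $2^{o_\kappa(1)M}$. For large $\kappa$, both bounds are as claimed in Theorem 1.

## VI. Nonnegative Sparse Vectors

Learned sparse embeddings are usually nonnegative. For such data with at most $s$ nonzeros per vector, one posting per coordinate already gives ratio $1/s$. The index stores a point with the largest entry in each coordinate, and the query returns the point with the largest single product $q_ix_i$.

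### A. Hardness

**Theorem 2.** *Let $\varepsilon\in(0,1/3)$ and $K\ge1$. Suppose there is a $(K,0)$-index with ratio $d^{-1/3+\varepsilon}$ for binary data with $d^{1/3}$ ones and binary queries with $d^{2/3}$ ones. Then for all $M\ge\log^2N$, subset queries can be answered in time $\mathrm{poly}(M)$ and space $\exp(O(M^{7/8}\log M))$. In particular, Hypothesis 2 implies that no such index exists.*

*Proof.* Apply Lemma 1 with $\lambda=M^{1/8}$, so that $t=O(M^{3/4})$. Put
$$k_1=\lceil M^{7/8}\rceil,\qquad k_2=\lceil M^{1/8}\rceil,\qquad \Delta=k_1+k_2t=O(M^{7/8}).$$
Choose a prime $F=M^{O(1/\varepsilon)}$ with $F>M$ and $F^{3\varepsilon}\ge\Delta$. Index the coordinates by $\mathbb F_F^3$, so that $d=F^3$.

Interpolate the indicator of $T$ on $[M]$ by a polynomial of degree less than $M\le k_1k_2$. Write this polynomial as $f_T(z,z^{k_1})$, where $f_T(z,y)$ has degree less than $k_1$ in $z$ and less than $k_2$ in $y$.

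For a set $S$ of size at most $t$, take $g_S$ of degree less than $t$ with $g_S(i)=i^{k_1}$ for all $i\in S$. Then $\pi_{S,T}(z)=f_T(z,g_S(z))$ has degree less than $\Delta$. It equals $1$ on all of $S$ exactly when $S\subseteq T$.

Let $q_T$ be the indicator of the surface $\{(z,y,f_T(z,y))\}$. For every $S$, and every $\pi$ of degree less than $\Delta$ that equals $1$ on $S$, store the indicator $x_{S,\pi}$ of the curve $\{(z,g_S(z),\pi(z))\}$.

The inner product counts the points at which $\pi$ and $\pi_{S,T}$ agree. If $S\subseteq T$, it is $F$ for $\pi=\pi_{S,T}$. If $S\not\subseteq T$, it is less than $\Delta$ for every stored $\pi$. Since $d^{-1/3+\varepsilon}F=F^{3\varepsilon}\ge\Delta$, a correct answer identifies a subset of $T$ whenever the family contains one. We verify the answer, and use three independent copies of the index to bring the total error below $1/3$.

Each dataset has at most $NF^\Delta$ points, and there are $\exp(O(M^{7/8}\log M))$ datasets. Both $d$ and $\log n$ are $\mathrm{poly}(M)$. The stated bounds follow. □

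In terms of the sparsity $s=F$, the excluded ratio is $s^{-1+3\varepsilon}$. So under Hypothesis 2, one posting per coordinate is essentially optimal as a function of $s$ for these resources, already in dimension $s^3$.

### B. The Limit of Nonnegative Encodings

The next statement is an analogue of the triangle-inequality barrier for nearest neighbor reductions [24]. It concerns reductions only, and says nothing about the existence of indexes.

**Proposition 2.** *Let $M$ be even and $t\le M/2$. Assign a vector $q_T\in\mathbb R_{\ge0}^d$ to each set $T\subseteq[M]$ of size $M/2$. Let $\mathcal X$ be a collection of at most $2^{M/10}$ pairs $(S,x)$, with $|S|=t$ and $x\in\mathbb R_{\ge0}^d$. Suppose that for all $S$ and $T$ of these sizes:*

1. *if $S\subseteq T$, then some pair $(S,x)$ has $q_T^\top x\ge C$;*
2. *if $S\not\subseteq T$, then every pair $(S,x)$ has $q_T^\top x\le1$;*
3. *all inner products are at most $H$, where $H\ge1$ and $H^2(0.9^t+2^{-M/10})\le1$.*

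*Then $C\le(4d)^{1/3}$.*

*Proof.* Draw $T$ uniformly, and then draw a uniform $t$-subset $S$ of $T$. Let $v=(S,x)$ be the first pair given by condition 1. Given $T$, draw an independent copy $v'$ of $v$. Given $v'$, draw $T'$ independently from the conditional law of $T$.

For fixed $T$, at most a $2^{-M/5}$ fraction of the sets $T'$ have $|T\cap T'|>0.45M$, by Hoeffding's inequality. Moreover,
$$\Pr[T,v',T']\le\Pr[T\mid v']\Pr[T'].$$
Summing over $v'$ shows that such a large overlap has probability at most $2^{-M/10}$. Otherwise $S\subseteq T'$ has conditional probability at most $0.9^t$. Hence $\mathbb E[q_{T'}^\top x]\le2$.

For a fixed pair $(S,x)$, a uniform $T$ contains $S$ with probability at most $2^{-t}$. Nonnegativity gives
$$\sum_ix_i^2\,\mathbb E[q_T[i]^2]\le\mathbb E_T[(q_T^\top x)^2]\le2.$$

Now put
$$\alpha_i=\mathbb E[x_iq_T[i]],\qquad \gamma_i=\mathbb E[x_iq_{T'}[i]],\qquad \eta_i=\mathbb E[x_i^2]\,\mathbb E[q_T[i]^2].$$
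We have $\sum\alpha_i\ge C$, $\sum\gamma_i\le2$ and $\sum\eta_i\le2$.

Mulholland and Smith [22] proved that $y^\top A^3y\ge(y^\top Ay)^3$ for every symmetric nonnegative matrix $A$ and nonnegative unit vector $y$. Let $A$ be the symmetric bipartite matrix with entries $\Pr[v,T]/\sqrt{\Pr[v]\Pr[T]}$. Let $y$ consist of the vectors $(x_i\sqrt{\Pr[v]})_v$ and $(q_T[i]\sqrt{\Pr[T]})_T$, each scaled to norm $1/\sqrt2$. The inequality becomes $\alpha_i^3\le\gamma_i\eta_i$, which is also true when $\eta_i=0$. By Hölder's inequality,
$$C\le\sum_i(\gamma_i\eta_i)^{1/3}\le(4d)^{1/3}.\qquad\square$$

For large $M$, the encoding in Theorem 2 satisfies these conditions after division by $\Delta$. Its exponent is therefore optimal within this class.

## VII. Conclusion

Under Hypothesis 1, John's ratio $d^{-1/2}$ has the best possible exponent for unsigned MIPS with polynomial space and query time $\mathrm{poly}(d)\,n^{o(1)}$. Under Hypothesis 2, sparse nonnegative vectors admit no ratio $d^{-1/3+\varepsilon}$ with polynomial space and $\mathrm{poly}(d,\log n)$ query time. These statements give a conditional reason why very fast indexes need assumptions on the data, such as the similarity promise of [28].

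Two questions remain open. The first is the true exponent for nonnegative vectors, which our results leave between $1/3$ and $1/2$. The second is whether Corollary 1 follows from Hypothesis 2.
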